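# The Minimax Success Probability of Model Selection for Nested Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model selection rule can be judged by its approximation ratio: the risk of the chosen least squares fit divided by that of the best fit. We determine how reliably this ratio can be controlled in the worst case. The models are spanned by initial segments of $D$ orthonormal functions whose squares sum to at most $V$, the labels are square integrable, and the rule knows the input distribution. If $D\to\infty$, $n\ge D$ and $n/V-\ln D\to c$, the minimax probability of a ratio at most $L$ tends to $\exp(-e^{-c})$, whether $L$ is a constant above 1 or grows arbitrarily fast. Always choosing the largest model attains this limit. The impossibility half uses a Gaussian linear model with known noise level and a growing signal-to-noise ratio. The other half rests on a determinant identity which bounds the smallest empirical eigenvalue through the exact coupon collector probability. For the Fourier basis with odd $D$, we also show that every rule has an exponentially large worst-case mean ratio when $D/n$ tends to a limit in $(1/\pi,1]$.

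**Keywords:** model selection, parametric regression, unlabeled data, minimax lower bounds

## 1. Introduction

Suppose that we observe independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of a pair $(x,y)$ with $Ey^2<\infty$, and want to predict $y$ using one of the nested models

$$\mathcal F_d=\operatorname{span}(\varphi_1,\dots,\varphi_d),\qquad 1\le d\le D.$$

The functions $\varphi_1=1,\varphi_2,\dots,\varphi_D$ are orthonormal for the distribution $\mu$ of $x$. We call $(\mu,\varphi_1,\dots,\varphi_D)$ a *design*. The risk of a function $g$ is $R(g)=E(y-g(x))^2$, and $\hat f_d$ denotes the least squares fit in $\mathcal F_d$, of minimal norm if there are several. A *selection rule* computes an index $\hat d$ from the sample, possibly at random. Its *approximation ratio* is

$$\rho=\frac{R(\hat f_{\hat d})}{\min_d R(\hat f_d)}, \tag{1}$$

with $0/0=1$.

Chapelle, Vapnik and Bengio (2002) used (1) to compare rules when $D$ is a sizable fraction of $n$. Assuming that the residual of each model is independent of its features, they derived the factor

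$$T(d,n)=\Big(1-\frac dn\Big)^{-1}\Big(1+\frac1n\,E\sum_{i=1}^d\frac1{\lambda_i}\Big) \tag{2}$$

by which the training error should be multiplied. Here the $\lambda_i$ are the eigenvalues of the empirical covariance matrix. Their DEE method evaluates (2) with unlabeled data. Their SEB method bounds the smallest eigenvalue in terms of

$$V_d=\sup_x\sum_{j=1}^d\varphi_j(x)^2,$$

a quantity which is always at least $d$. They expected unbiased risk estimation to work well for nested models, and proposed a Parzen estimate as a substitute for unlabeled data. The ADJ heuristic (Schuurmans, 1997) and the modified DEE of Kawakita and Takeuchi (2017) also rely on unlabeled data.

Guarantees for (1) are known in two situations. For Gaussian features, classical correction factors remain effective when $D$ is proportional to $n$ (Breiman & Freedman, 1983; Leeb, 2008). For general features, least squares is stable once $n$ exceeds $V_D$ by a logarithmic factor (Rudelson, 1999; Tropp, 2012; Cohen, Davenport, & Leviatan, 2013).

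The logarithm is needed for stability, since a histogram may have an empty cell. This does not show that selection is hard. An empty cell is visible to anyone who knows $\mu$, and DEE and ADJ are designed to discard the models that it damages. Moreover, if it damages all models equally, the ratio (1) remains close to 1. The lower bounds that we know address other questions: additive losses in selection from a fixed dictionary (Juditsky, Rigollet, & Tsybakov, 2008), the risk in a single linear model (Mourtada, 2022), and the evaluation of black-box algorithms (Luo & Barber, 2024).

This article computes the limit of

$$P^*(n,D,V,L)=\inf_{\text{designs with }V_D\le V}\ \ \sup_{\text{rules}}\ \ \inf_{\text{laws of }y\text{ given }x}\ P(\rho\le L). \tag{3}$$

The rule is chosen after the design, so unlimited unlabeled data are included. For $L$ bounded away from 1, we show that (3) is asymptotically the probability that $n$ draws visit each of $D$ disjoint cells of probability $1/V$. The rule $\hat d=D$, which ignores the data, is asymptotically optimal. In particular, if $(1+\epsilon)n/\ln n\le D\le n$, there are designs with the smallest possible value $V_D=D$ on which every rule fails, for some target, with probability tending to one.

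Section 2 analyzes the largest model, and Section 3 constructs the matching example. Section 4 turns to the Fourier basis and to the mean of (1).

## 2. Risk of the largest model

For $V\ge D$, let

$$p(n,D,V)=\sum_{k=0}^D(-1)^k\binom Dk\Big(1-\frac kV\Big)^n. \tag{4}$$

By inclusion and exclusion, this is the probability of visiting $D$ given cells of probability $1/V$. We will use the classical limit (Erdős & Rényi, 1961)

$$p(n,D,V)\to\exp(-e^{-c})\quad\text{if } D\to\infty\text{ and } n/V-\ln D\to c\in(-\infty,\infty]. \tag{5}$$

For finite $c$, the $k$-th term of (4) tends to $(-e^{-c})^k/k!$ and is dominated by $(De^{-n/V})^k/k!$. For $c=\infty$, use $1-p\le De^{-n/V}$.

### 2.1. Derivation of the risk bound

Fix a design with $V_D\le V$. Put $X_i=(\varphi_1(x_i),\dots,\varphi_D(x_i))^T$ and $A=\sum_iX_iX_i^T$, so that $EX_iX_i^T=I$ and $|X_i|^2\le V$. We first control the smallest eigenvalue of $A$.

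**Lemma 1.** *With $p=p(n,D,V)$,*

$$E\min\{1,\,4\lambda_{\min}(A)/V\}\ge p.$$

*Consequently, for $0<\delta<1$,*

$$P\big(\lambda_{\min}(A)>\delta V/4\big)\ \ge\ \frac{p-\delta}{1-\delta}, \tag{6}$$

*and this probability is also at least $p-\delta$.*

The eigenvalue in (6) can be much smaller than $n$, so we also need to control its interaction with the residual. Let $f^*$ minimize $R$ over $\mathcal F_D$, and define

$$e_i=y_i-f^*(x_i),\qquad \zeta=\sum_iX_ie_i,\qquad B=nI-A.$$

Then $EX_ie_i=0$. For a random vector $Z$, write $\|Z\|_2=(E|Z|^2)^{1/2}$.

**Lemma 2.** *If $V\le n$ and $R(f^*)=1$, then $\|\zeta\|_2\le(nV)^{1/2}$ and $\|B^2\zeta\|_2\le92\,(nV)^{3/2}$.*

Both lemmas are proved in the appendix.

**Theorem 1.** *There is a universal constant $C$ such that, for every design with $V_D\le V$, every law of $y$ with $Ey^2<\infty$, and every $0<\epsilon\le1$,*

$$P\big(R(\hat f_D)\le(1+\epsilon)R(f^*)\big)\ \ge\ p(n,D,V)-C\Big(\frac V{\epsilon n}\Big)^{1/3}. \tag{7}$$

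**Proof:** Put $\delta=(V/\epsilon n)^{1/3}$. We may assume $\delta<1$, so that $V\le n$. Let $\Omega$ be the event in (6). On $\Omega$,

$$R(\hat f_D)=R(f^*)+|A^{-1}\zeta|^2.$$

If $R(f^*)=0$, then $\zeta=0$ and we are done. Otherwise rescale $y$ so that $R(f^*)=1$.

Since $A(nI+B)=n^2I-B^2$, we have

$$A^{-1}\zeta=\frac{\zeta}{n}+\frac{B\zeta}{n^2}+\frac{A^{-1}B^2\zeta}{n^2}.$$

The Cauchy–Schwarz inequality and Lemma 2 give $\|B\zeta\|_2^2\le\|\zeta\|_2\|B^2\zeta\|_2\le92(nV)^2$. Hence

$$\|1_\Omega A^{-1}\zeta\|_2\le\sqrt{\frac Vn}+\frac{10V}{n}+\frac{368}{\delta}\sqrt{\frac Vn}\le\frac{379}{\delta}\sqrt{\frac Vn}.$$

By Markov's inequality, the probability that $\Omega$ holds and $|A^{-1}\zeta|^2>\epsilon$ is at most $379^2\delta$. As $P(\Omega)\ge p-\delta$, this proves (7). $\square$

### 2.2. Remarks

1. The proof of Lemma 1 uses only independence, $EX_iX_i^T=I$ and $|X_i|^2\le V$. Under these conditions its first inequality is an equality for the normalized indicators of $D$ cells of probability $1/V$. By comparison, the eigenvalue lemma of Chapelle et al. (2002) gives a positive bound only when $n>VD$.

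2. The matrix Chernoff inequality (Tropp, 2012) gives
$$P\big(\lambda_{\min}(A)\le\delta V/4\big)\le De^{-n/V}\Big(\frac{4en}{\delta V}\Big)^{\delta/4}.$$
For fixed $\delta$, the right side diverges throughout the window $n=V(\ln D+O(1))$. In this window, (6) gives the exact worst-case probability as $\delta\to0$. The Chernoff inequality remains the appropriate tool for thresholds close to $n$.

3. Theorem 1 requires neither independence of the residual nor a moment of $y$ beyond the second.

## 3. Application to model selection

Every fit has risk at least $R(f^*)$, so Theorem 1 bounds the approximation ratio of the rule $\hat d=D$. We now show that its failure probability cannot be reduced asymptotically, even by a procedure allowed to output any function.

**Theorem 2.** *Let $D\to\infty$, with $n\ge D$, $V\ge D$ and $n/V-\ln D\to c\in[-\infty,\infty)$. Let $L\ge1$ be any sequence and fix $\eta\in(0,1)$. For all large $D$ there are a design with $V_D\le V$ and a finite set $\mathcal T\subset\mathcal F_D$ with the following property.*

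*For every estimator $\tilde f$ there are $f\in\mathcal T$ and $d\le D$ such that, when $y=f(x)+\xi$ with independent standard Gaussian noise,*

$$P\big(R(\tilde f)>L\,R(\hat f_d)\big)\ \ge\ 1-\exp(-e^{-c})-\eta. \tag{8}$$

*If $L=o(n)$, one can also require $P\big(R(\hat f_d)\le1+\eta\big)\ge1-\eta$.*

The last sentence says that the model which the rule misses is nearly as good as the regression function itself.

The construction borrows the parity check of an erasure code. Each candidate model makes a guess for some signed sums of the values of $f$. A correct guess recovers $f$ on a cell which the sample has missed. But the missing cell also prevents the guess from being checked.

**Proof:** There are five steps.

*Number and size of the cells.* We choose a constant $\nu>0$, an integer $N\le D$ and a real number $W$ such that

$$N\le W\le V-D+N,\qquad N\to\infty,\qquad Ne^{-n/W}\to\nu,\qquad e^{-\nu}\le\exp(-e^{-c})+\eta/4. \tag{9}$$

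For finite $c$, take $N=D$, $W=V$ and $\nu=e^{-c}$.

For $c=-\infty$, take $\nu=\ln(4/\eta)$, and let $N$ be the largest integer at most $D$ with $N\ln(N/\nu)\le n$. Then $N\to\infty$. If $N<D$, put $W=N$; maximality of $N$ gives $n/N-\ln(N/\nu)\to0$. If $N=D$, put $W=n/\ln(D/\nu)$, which lies in $[D,V]$ for large $D$.

In all cases (9) holds, and $N/n\le W/n\to0$.

Fix integers $M$ and $q$ with $\nu^2/(2M)<\eta/4$ and $2/q<\eta/4$. Put $K=q^M$, list the vectors of $\{1,\dots,q\}^M$ as $\omega_1,\dots,\omega_K$, and set $\omega_0=0$. Finally, let $\theta=(L/n)^{1/4}$ if $L=o(n)$, and $\theta=L$ otherwise. In both cases

$$\frac{\theta^2n}{L(1+\theta)}\to\infty. \tag{10}$$

Set $t=\sqrt{\theta W}$ and $\kappa=\sqrt{\theta n}$.

*The design.* An input consists of a cell $i\in\{1,\dots,N\}$ and $D-N$ independent uniform signs. Cell $i$ has probability $\mu_i=1/W$ for $i<N$. Cell $N$ has the remaining probability, which is at least $1/W$.

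Among the first $N-1$ cells, choose disjoint groups $G_1,\dots,G_M$, each consisting of $2\lfloor(N-1-2K)/(2M)\rfloor$ consecutive cells. Choose also $K$ further disjoint pairs $\{a_l,b_l\}$ among these $N-1$ cells. At most $2K+2M$ cells lie outside the groups.

For a function $g$ of the cell, define $\ell(g)\in\mathbb R^M$ and $\beta_l(g)\in\mathbb R$ by

$$\ell_j(g)=\sum_{i\in G_j}(-1)^ig(i),\qquad \beta_l(g)=\frac{g(a_l)-g(b_l)}2.$$

For $1\le k\le K$, let $\mathcal H_k$ be the linear space of cell functions satisfying

$$\ell(g)=\kappa\sum_{l=1}^K\beta_l(g)(\omega_l-\omega_{l-1}),\qquad \beta_l(g)=0\ \text{ for } l>k. \tag{11}$$

These spaces increase with $k$ and contain the constants. Choose an orthonormal basis $\varphi_1=1,\dots,\varphi_N$ of the cell functions in which each $\mathcal H_k$ is spanned by an initial segment. Append the $D-N$ signs. Since $\sum_{j\le N}\varphi_j(i)^2=1/\mu_i$, we get $V_D\le W+D-N\le V$.

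*The targets.* Call a cell of a group *ordinary* if it is not the last cell of that group. Draw $k$ uniformly from $\{1,\dots,K\}$. Independently, draw $h_i$ uniformly from $\{1,\dots,q\}$ for each ordinary cell. On the last cell of each group, define $h_i$ by the condition

$$\sum_{i\in G_j}h_i=(\omega_k)_j. \tag{12}$$

Set $f(i)=(-1)^i\kappa t\,h_i$ on the groups, $f(a_l)=t$ and $f(b_l)=-t$ on the pairs, and $f=0$ elsewhere. Let $\mathcal T$ be the set of possible outcomes.

We have $\ell(f)=\kappa t\,\omega_k$. Let $f_k$ be obtained from $f$ by setting it to zero on the pairs with $l>k$. The sum in (11) telescopes, so $f_k\in\mathcal H_k$. We take $d=\dim\mathcal H_k$.

*The correct model has small risk.* Fix $f\in\mathcal T$, and let $n_i$ be the number of observations in cell $i$. Let $\mathcal E$ be the event that no group has two empty cells and that $n_i\ge n/(2W)$ for every cell outside the groups.

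The second condition concerns a bounded number of cells, and $n/W\to\infty$, so its probability tends to one. A union bound for the first condition gives

$$P(\mathcal E^c)\le\frac{N^2}{2M}e^{-2n/W}+o(1)<\eta/4 \tag{13}$$

for large $D$.

Condition on inputs in $\mathcal E$. By (11), an element of $\mathcal H_k$ is determined by its values on the sample. Thus $\hat f_d$ is unique and linear in the labels.

To bound its bias, note that least squares reproduces $f_k$. The space $\mathcal H_k$ is spanned by the indicators of the pairs with $l>k$ together with functions vanishing on those pairs. The fit to $f-f_k$ therefore equals the sample mean on each such pair and vanishes elsewhere. The integrated squared bias is at most $2K(2t)^2/W=8K\theta$.

To bound its variance, use the Gauss–Markov theorem: the variance of $\hat f_d(i)$ is at most that of any linear estimator of $g(i)$ which is unbiased for all $g\in\mathcal H_k$. For an occupied cell, the cell mean has variance $1/n_i$. For an empty cell $i\in G_j$, solve the $j$-th coordinate of the first equation in (11) for $g(i)$, and replace all other values by cell means. This estimator has variance at most

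$$\frac{\kappa^2q^2KW}{n}+\sum_{i'\in G_j\setminus\{i\}}\frac1{n_{i'}}.$$

The integrated variance is consequently at most

$$MKq^2\theta+2\sum_{i:\,n_i>0}\frac{\mu_i}{n_i}. \tag{14}$$

For a binomial count, $E[1_{n_i>0}/n_i]\le2E[1/(n_i+1)]\le2/(n\mu_i)$. With $C_1=8K+MKq^2$, it follows that

$$E\big[(R(\hat f_d)-1)1_{\mathcal E}\big]\le C_1\theta+4N/n.$$

Together with (13), this gives, for every $f\in\mathcal T$ and $s>0$,

$$P\big(R(\hat f_d)>1+s\big)\le\frac\eta4+\frac{C_1\theta+4N/n}{s}. \tag{15}$$

If $L=o(n)$, then $\theta\to0$, and $s=\eta$ gives the last assertion of the theorem.

*No estimator recovers an empty cell.* Now let $f$ be random, as described above. There are $N-O(1)$ ordinary cells. By (5) and (9), one of them is empty with probability tending to $1-e^{-\nu}$.

Fix such inputs, and let $i\in G_j$ be the first empty ordinary cell. Condition also on the noise, on the randomness of the estimator, on the other coordinates of $\omega_k$, and on $h_{i'}$ for all other ordinary cells. The pair $(h_i,(\omega_k)_j)$ remains uniform on $\{1,\dots,q\}^2$. By (12), the labels depend on this pair only through the difference $(\omega_k)_j-h_i$, which takes $2q-1$ values.

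For each value of the difference, at most one pair puts $f(i)$ at distance less than $\kappa t/2$ from the average of $\tilde f$ over cell $i$. Hence, with conditional probability at least $1-2/q$,

$$R(\tilde f)\ge\frac{\kappa^2t^2}{4W}=\frac{\theta^2n}4. \tag{16}$$

By averaging, some fixed $f\in\mathcal T$ satisfies (16) with probability at least $1-e^{-\nu}-\eta/4-o(1)$.

For this $f$, apply (15) with $1+s=\theta^2n/(8L)$. By (10), $L\,R(\hat f_d)\le\theta^2n/8$ except with probability $\eta/4+o(1)$. Neither $o(1)$ term depends on the estimator. Combining the two events with (9) proves (8). $\square$

**Theorem 3.** *Let $D\to\infty$, with $n\ge D$, $V\ge D$ and $n/V-\ln D\to c\in[-\infty,\infty]$. For every sequence $L$ with $\liminf L>1$,*

$$P^*(n,D,V,L)\to\exp(-e^{-c}).$$

*The rule $\hat d=D$ attains this limit.*

**Proof:** If $c>-\infty$, then $V/n\to0$, so Theorem 1 and (5) show that the rule $\hat d=D$ succeeds with probability at least $\exp(-e^{-c})-o(1)$. If $c<\infty$, Theorem 2 applied to $\tilde f=\hat f_{\hat d}$ gives $\limsup P^*\le\exp(-e^{-c})$. The remaining inequalities at $c=\pm\infty$ are trivial. $\square$

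*Remark: Why the eigenvalues give no warning.* The integrated variance bounded in (14) is exactly $n^{-1}\sum_i1/\lambda_i$, the quantity which DEE inserts in (2), and the bound holds for each of the $K$ candidates. When $L=o(n)$, their empirical correction factors therefore all tend to 1 in probability on $\mathcal E$. The approximation error of the correct model, and of every larger one, is at most $2K\theta\to0$. Thus a nearly optimal model with a small residual and a small penalty can be present and still be impossible to find.

*Remark: Scope of the example.* The targets in $\mathcal T$ are large compared with the noise, although bounded by a polynomial in $n$ and $L$. We make no claim for a bounded signal-to-noise ratio. The independence assumption behind (2) holds in the example at $d=D$, but we do not claim it for every $d$.

## 4. The mean ratio in the Fourier basis

The experiments of Chapelle et al. (2002) use uniform inputs on $[-\pi,\pi]$ and the basis $1,\sqrt2\cos x,\sqrt2\sin x,\dots$. They report both the median and the mean of (1), and for several rules the mean is enormous. We show that, in the worst case over targets, no rule avoids this.

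**Theorem 4.** *Consider this design with $D$ odd and $3\le D\le n$. Let $y=f(x)+\xi$ with independent standard Gaussian noise, and put $\gamma=\pi(D-1)/n$. If $\gamma>1$, every selection rule satisfies*

$$\sup_{f\text{ bounded}}E\rho\ \ge\ \frac{e^{\,n(\gamma-1-\ln\gamma)}}{32D}-\frac18. \tag{17}$$

*If $n<2D-2$, the supremum is infinite.*

The second case includes $n=40$ and $D=23$, the sizes in figure 2 of Chapelle et al. The proof uses a polynomial which is small on the sample and large elsewhere, a device also central to the impossibility theorem of Platte, Trefethen and Kuijlaars (2011). The expected error of a single trigonometric fit is studied by Xu and Shen (2026).

**Proof:** Write $D=2m+1$ and fix $u\in(0,1)$. Let $J$ be the arc of probability $u$ centered at $x_0=\pi/(2m)$. With $\mathsf T_{2m}$ the Chebyshev polynomial, put

$$g(x)=\mathsf T_{2m}\Big(\frac{\sin((x-x_0)/2)}{\sin(\pi u/2)}\Big).$$

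This is a trigonometric polynomial whose term of degree $m$ is a nonzero multiple of $\sin mx$. Thus $g\in\mathcal F_D\setminus\mathcal F_{D-1}$. Also $|g|\le1$ on $J$, and $g(x_0+\pi)\ge\frac12\cot^{D-1}(\pi u/4)$. Since $V_D=D$, we have $\sup g^2\le D\int g^2d\mu$, and therefore

$$H:=\int_{J^c}g^2\,d\mu\ \ge\ \frac{\cot^{2D-2}(\pi u/4)}{4D}-1. \tag{18}$$

Compare the targets $tg$ and $tg1_J$, using the same inputs, noise and randomization. With probability $u^n$, all inputs lie in $J$. The two samples then coincide, and so do the selected indices. Let $t\to\infty$ on this event, noting that $\hat f_D$ is almost surely unique.

For the first target, $R(\hat f_D)$ does not depend on $t$, while every smaller model has risk at least a positive multiple of $t^2$. The ratio of each choice $d<D$ tends to infinity.

For the second target, $\hat f_D/t\to g$, and $\hat f_1/t$ tends to a constant in $[-1,1]$. Hence $R(\hat f_D)/t^2\to H$ and $\limsup R(\hat f_1)/t^2\le4$. The ratio of the choice $d=D$ has lower limit at least $H/4$.

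Whatever the rule selects, the sum of its two ratios has lower limit at least $H/4$ on this event. Fatou's lemma gives

$$\sup_fE\rho\ge u^nH/8.$$

If $n<2D-2$, let $u\to0$ and use (18). If $\gamma>1$, take $u=1/\gamma$ and use $\ln\cot(\pi u/4)\ge\pi(1-u)/2$ to obtain (17). $\square$

## 5. Conclusion

For nested least squares with arbitrary square integrable labels and $V_D\le V$, the minimax probability of a good selection is asymptotically a coupon collector probability. Above $n=V\ln D$, the largest model already has a ratio tending to one. Below it, on suitable designs, every procedure can miss the best model by any prescribed factor. The transition takes place in a window of width of order $V$. This applies to correction factors, cross-validation and metric-based rules, with real or synthetic unlabeled data.

A guarantee for $D$ proportional to $n$ must therefore use more than nestedness and the value of $V_D$, for example Gaussian features or a restriction on the target. For the Fourier basis we have proved a lower bound on the mean ratio only. We have not shown that $1/\pi$ is the exact threshold for the mean, and we do not know whether some rule keeps the median bounded for every fixed $D/n<1$.

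## Appendix

**Proof of Lemma 1:** We use a variant of the randomized Kaczmarz iteration (Strohmer & Vershynin, 2009). As in Marcus, Spielman and Srivastava (2015), we exploit the fact that a determinant is affine under a rank-one update.

Put $u_i=X_i/\sqrt V$, so that $|u_i|\le1$ and

$$(I-u_iu_i^T)^{1/2}=I-\gamma_iu_iu_i^T,\qquad \gamma_i=\frac1{1+\sqrt{1-|u_i|^2}}\le1.$$

Define $\Pi_0=I$, $\Pi_i=(I-u_iu_i^T)^{1/2}\Pi_{i-1}$ and $S_i=\Pi_i^T\Pi_i$. With $w_i=\Pi_{i-1}^Tu_i$,

$$S_i=S_{i-1}-w_iw_i^T,\qquad E[w_iw_i^T\mid X_1,\dots,X_{i-1}]=S_{i-1}/V.$$

Fix a set of $k$ coordinates. Let $Q$ be the corresponding principal submatrix of $S_{i-1}$, and $w$ the corresponding part of $w_i$. Then

$$\det(Q-ww^T)=\det Q-w^T\operatorname{adj}(Q)\,w.$$

Since $\operatorname{tr}(\operatorname{adj}(Q)Q)=k\det Q$, the conditional expectation of the right side is $(1-k/V)\det Q$. Every principal minor of $S_n$ of order $k$ thus has expectation $(1-k/V)^n$. Expanding the determinant of $G=I-S_n$ in principal minors gives the identity

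$$E\det G=p(n,D,V). \tag{19}$$

Next we compare $G$ with $A$. For a vector $v$, put $v_i=\Pi_iv$ and $r_i=u_i^Tv_{i-1}$. Then $v^TGv=\sum_ir_i^2$, and

$$v^TGv=|v|^2-|v_n|^2\le2v^T(v-v_n)=2\sum_i\gamma_ir_i\,u_i^Tv\le2\sqrt{v^TGv}\,\sqrt{v^TAv/V}.$$

Hence $G\preceq4A/V$. Since also $0\preceq G\preceq I$,

$$\det G\le\lambda_{\min}(G)\le\min\{1,4\lambda_{\min}(A)/V\}.$$

With (19), this proves the first assertion. It implies $p\le\delta+(1-\delta)P(\lambda_{\min}(A)>\delta V/4)$, which gives the other two. $\square$

**Proof of Lemma 2:** Put $s=\sqrt{nV}$, so that $1\le V\le s\le n$. Let $Y_i=I-X_iX_i^T$ and $z_i=X_ie_i$. Both are centered, and

$$EY_i^2\preceq VI,\qquad \|Y_i\|_{\rm op}\le V,\qquad E|z_i|^2\le V.$$

Let $J$ be a set of indices and $w$ a random vector independent of the observations in $J$. Orthogonality of centered independent terms gives

$$\Big\|\sum_{i\in J}z_i\Big\|_2\le s,\qquad\Big\|\sum_{i\in J}Y_iw\Big\|_2\le s\|w\|_2. \tag{20}$$

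The first of these is the claimed bound on $\zeta$. Let $g_i$ be a fixed scalar function of the $i$-th observation. Separating mean and fluctuation gives

$$\Big\|\sum_{i\in J}Y_i^2w\Big\|_2\le2s^2\|w\|_2,\qquad\Big\|\sum_{i\in J}X_ig_i\Big\|_2\le2n\|g_1\|_2. \tag{21}$$

In the first bound the two parts contribute factors at most $nV$ and $\sqrt{nV^3}$. In the second they contribute at most $n$, by Bessel's inequality, and $\sqrt{nV}$.

Now split $B^2\zeta=\sum_{i,j,k}Y_iY_jz_k$ according to which indices coincide. We use the standard decoupling by a random partition. Assign each index independently and uniformly to one of three sets $J_1,J_2,J_3$. A sum over $r$ distinct indices equals $3^r$ times the average, over assignments, of the same sum restricted to $J_1\times\dots\times J_r$. It suffices to bound the norm of each restricted sum for fixed disjoint sets.

1. If $i,j,k$ are distinct, (20) gives $s^3$.
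2. If $i=j\ne k$, (20) and the first part of (21) give $2s^3$.
3. If $j=k\ne i$, write $Y_jz_j=X_j(1-|X_j|^2)e_j$. The second part of (21), followed by (20), gives $2nVs=2s^3$.
4. If $i=k\ne j$, put $Z=\sum_{j\in J_2}Y_j$. The sum is
$$Z\sum_{i\in J_1}z_i-\sum_{i\in J_1}X_i\,(X_i^TZX_i)\,e_i.$$
The first term has norm at most $s^2$. By (20), $\|(X_i^TZX_i)e_i\|_2\le\sqrt V\,\|Zz_i\|_2\le Vs$ for $i\in J_1$. Applying (21) conditionally on $Z$ bounds the second term by $2nVs$. The total is at most $3s^3$.
5. If $i=j=k$, no partition is needed. We have $Y_i^2z_i=X_i(1-|X_i|^2)^2e_i$, and (21) gives $2nV^2\le2s^3$.

Altogether, $\|B^2\zeta\|_2\le\big(27+9(2+2+3)+2\big)s^3=92s^3$. $\square$
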